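\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\scope}{\;\bullet\;}
\newcommand{\rev}{^{\mathsf{R}}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\seqth}{\mathcal{T}_{\mathsf{seq}(\Z)}}
\newcommand{\subth}{\mathcal{T}_{\mathsf{sub}(\Z)}}
\newcommand{\decp}{\mathcal{D}_{\mathsf{sub}(\Z)}}
\newcommand{\sorted}{\mathrm{sorted}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\first}{\mathsf{fst}}

\title{\textsc{What Can Be Assumed About Sequences?}\\[1ex]
\large Word Equations with Subsequence Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
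We extend Furia's quantifier-free theory of integer sequences with reversal and with \emph{subsequence properties}: atoms stating that all scattered subsequences of a given length satisfy a quantifier-free Presburger constraint.
These atoms may occur with either polarity, next to arbitrary word equations and regular constraints.
Sortedness and injectivity can therefore appear in the hypotheses of a verification condition as well as in its conclusion.
We prove that satisfiability is NEXPTIME-complete.
It is PSPACE-complete if every property binds at most two elements and compares them with each other only by order and equality; this fragment is already strictly more expressive than Furia's.
We also answer a question of Furia by showing that his fragment becomes undecidable when extended with the function that adds one to every element of a sequence.
\end{abstract}

\tableofcontents

\section{Introduction}

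A proof that a loop preserves an invariant uses the invariant twice, once as a hypothesis and once as a goal.
A decision procedure for such proofs must therefore accept the invariant with both polarities.
For programs that manipulate lists or arrays this is demanding, because the typical invariants quantify over elements: a list is sorted, it has no duplicates, it shares no element with another list.

Furia \cite{Furia} introduced a theory $\seqth$ of integer sequences with concatenation, regular constraints, and Presburger arithmetic on elements.
His main theorem is that its universal fragment is decidable in PSPACE.
Sortedness and injectivity are universal formulas of $\seqth$, so the theorem covers them as goals.
As hypotheses they lead to the $\forall^*\exists^*$ fragment, which is undecidable \cite{Durnev,Furia}.

Later work has followed two lines.
Je\.z, Lin, Markgraf, and R\"ummer \cite{JLMR} allow arbitrary equations, general element theories, and automata with parameters, but their constraints cannot define sortedness or injectivity either (Section~\ref{sec:examples}).
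Wang and Appel \cite{WA} allow quantified hypotheses together with concatenation, but their logic is undecidable, and their procedure applies to goals that satisfy a condition called tangle-freeness.

This paper shows that a large class of quantified hypotheses can be combined with \emph{unrestricted} equations.
Our theory $\subth$ has atoms such as
\[
\forall\, y y' \sub x \scope y \le y' ,
\]
where $yy'$ ranges over the scattered subsequences of $x$ of length two.
Any number of elements may be bound, from any number of sequences, and the body may be any quantifier-free Presburger constraint on these elements and on free integer variables.
The body has no access to positions or lengths.
Our main result, Theorem~\ref{th:main}, has two parts.
\begin{itemize}
\item Satisfiability in $\subth$ is NEXPTIME-complete.
\item Satisfiability is PSPACE-complete in the \emph{order fragment}, where each property binds at most two elements and compares them with each other only by order and equality.
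\end{itemize}
The order fragment contains Furia's fragment, and also the equations with parametric automata of \cite{JLMR} over linear integer inequalities.
It adds sortedness, injectivity, disjointness, and partitioning as hypotheses, within the same PSPACE bound.

The proof starts from the defect theorem: the values of $n$ sequence variables are products of at most $2n$ words that form a code closed under reversal.
The equations see only how the code words are arranged, so the code words can be shortened freely.
Deleting elements never violates a subsequence property.
This separates the problem into equations over a small alphabet and arithmetic on exponentially many integers.

We also treat two extensions that were left open in \cite{Furia}.
Reversal is included in both decidability results.
The elementwise successor $x \oplus 1$, in contrast, makes Furia's fragment undecidable (Theorem~\ref{th:shift}).

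\paragraph{Paper outline.}
Section~\ref{sec:cat} recalls results on word equations and proves a bound for equations with prescribed subsequences.
Section~\ref{sec:seq} defines $\subth$, gives the decision procedures and lower bounds, and proves the undecidability result.
Section~\ref{sec:programs} applies the theory to verification conditions.
Sections~\ref{sec:related} and~\ref{sec:future} discuss related work and open questions.

\section{The Theory of Concatenation}\label{sec:cat}

This section fixes notation (Section~\ref{sec:notation}), states the results on words that we cite (Section~\ref{sec:known}), and derives from them a procedure for finite alphabets (Section~\ref{sec:prescribed}).

\subsection{Sequences and Subsequences}\label{sec:notation}

The $i$th element of a word $w$ is $w(i)$, its length is $|w|$, and $\epsilon$ is the empty word.
We write $u \sub w$, and call $u$ a \emph{subsequence} of $w$, if $u$ results from $w$ by deleting elements at arbitrary positions.
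Let
\[
\Sub_k(w) \triangleq \{u \mid u \sub w,\ |u| \le k\},
\]
and write $v \sim_k w$ if $\Sub_k(v) = \Sub_k(w)$.
For all words $v,w$ and every morphism $\theta$,
\begin{align}
\Sub_k(vw) &= \{v'w' \mid v' \in \Sub_k(v),\ w' \in \Sub_k(w),\ |v'w'| \le k\}, \label{eq:product}\\
\Sub_k(\theta(w)) &= \textstyle\bigcup_{u \in \Sub_k(w)} \Sub_k(\theta(u)). \label{eq:local}
\end{align}
The second identity holds because $k$ positions of $\theta(w)$ come from at most $k$ positions of $w$.
By the first, $\sim_k$ is a congruence, known as Simon's congruence \cite{Simon}.
We use one more standard fact about it.

\begin{lemma}[Absorption]\label{lem:absorb}
Suppose that $uwv \sim_k w$, every letter of $u'$ occurs in $u$, and every letter of $v'$ occurs in $v$. Then $u'wv' \sim_k w$.
\end{lemma}
\begin{proof}
If $a$ occurs in $u$, then $w \sub aw \sub uwv$, so $aw \sim_k w$.
Likewise $wb \sim_k w$ if $b$ occurs in $v$.
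Since $\sim_k$ is a congruence, we can remove the letters of $u'$ and $v'$ one at a time, starting next to $w$.
\end{proof}

An involution $c \mapsto c\rev$ on an alphabet, possibly with fixed points, extends to words by $(c_1 \cdots c_\ell)\rev = c_\ell\rev \cdots c_1\rev$.
On $\Z$ we use the identity, so that $w\rev$ is the ordinary reversal of $w \in \Z^*$.
An \emph{$\mathsf{R}$-morphism} is a morphism $\theta$ with $\theta(w\rev) = \theta(w)\rev$.

A \emph{finite system} consists of a finite alphabet $B$ with involution, equations between products of variables $x$ and their reversals $x\rev$, and constraints $x \in A$ or $x \notin A$ for nondeterministic finite automata $A$ over $B$.

\subsection{Known Results}\label{sec:known}

\begin{proposition}[Defect theorem {\cite[Section 1.2]{Lothaire}}]\label{prop:defect}
For every finite set $X$ of words there is a least free submonoid containing $X$. Its basis has at most $|X|$ elements.
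\end{proposition}

\begin{proposition}[Word equations \cite{DGH,DE}]\label{prop:equations}
\leavevmode
\begin{enumerate}
\item Solvability of finite systems is in PSPACE.
\item From a finite system one can compute, in polynomial space, an alphabet $C \supseteq B$ of polynomial size, a letter $a_x \in C$ for each variable $x$, and a finite automaton whose transitions are labeled by endomorphisms of $C^*$, with the following property.
The solutions of the system are exactly the maps $x \mapsto h(a_x)$, where $h = h_1 h_2 \cdots h_\ell$ is the composition of the labels of an accepting path.
\end{enumerate}
\end{proposition}

The first item is due to Diekert, Guti\'errez, and Hagenah.
The second is the main theorem of Diekert and Elder on twisted equations, in the case of a trivial twisting group and with the constraints represented by Boolean matrices; it builds on \cite{DJP,CDE}.
The automaton has at most exponential size, since it is computed in polynomial space.

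\begin{proposition}[Idempotent factors {\cite[Theorems 1 and 2]{Jecker}}]\label{prop:ramsey}
Every sequence of $(K \cdot 2^{4m^2})^{(m^2+m+2)/2}$ Boolean $m \times m$ matrices has $K$ consecutive nonempty factors whose products all equal the same idempotent matrix.
\end{proposition}

\subsection{Equations with Prescribed Subsequences}\label{sec:prescribed}

We will have to solve finite systems in which $\Sub_k$ of each variable is prescribed.
This amounts to exponentially many regular constraints, so the first item of Proposition~\ref{prop:equations} gives only exponential space.
The next lemma leads to nondeterministic exponential time.

\begin{lemma}[Short paths]\label{lem:paths}
Consider an automaton with $Q$ states, labeled by endomorphisms of $C^*$, where $|C| = m$.
For every accepting path with composition $h$, there is an accepting path of length at most $Q \cdot 2^{(m+k)^{O(1)}}$ whose composition $h'$ satisfies $h'(c) \sim_k h(c)$ for all $c \in C$.
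\end{lemma}
\begin{proof}
Let $N = (m+1)^k$, which bounds the number of words of length at most $k$.
Let $K = 1 + (mN+1)(m+1)$, and let $R$ be the length in Proposition~\ref{prop:ramsey} for these $K$ and $m$.
Then $R = 2^{(m+k)^{O(1)}}$.
We show that any accepting path of length at least $QR$ can be shortened without changing the $\sim_k$-class of any $h(c)$.

For an endomorphism $g$, let $E(g)$ be the Boolean matrix with $E(g)[b,c] = 1$ iff $b$ occurs in $g(c)$.
Then $E(gg') = E(g)E(g')$.
The path visits some state $R+1$ times, so it contains $R$ consecutive loops at that state.
By Proposition~\ref{prop:ramsey} we can write
\[
h = f\, g_1 \cdots g_K\, \tilde f ,
\]
where each $g_i$ is the composition along a nonempty loop and all the $E(g_i)$ equal one idempotent matrix $E$.
Put $f_i = f g_1 \cdots g_i$.

Call a letter $c$ \emph{recurrent} if $E[c,c] = 1$.
For such a letter, $f_{i-1}(c)$ is a factor of $f_i(c)$, so $\Sub_k(f_i(c))$ can only grow with $i$.
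Thus there are at most $mN$ indices $i$ at which this set changes for some recurrent letter.
By the choice of $K$ there is $j \ge 2$, with $j + m \le K$, such that
\begin{equation}\label{eq:stable}
f_i(c) \sim_k f_{i-1}(c) \qquad \text{for all recurrent $c$ and all $j \le i \le j+m$.}
\end{equation}
Delete the loop $g_j$; the result is a shorter accepting path.
Put $f'_j = f_{j-1}$ and $f'_i = f'_{i-1} g_i$ for $i > j$.
Since $j \ge 2$, we have $E(f'_i) = E(f)E = E(f_i)$ for $i \ge j$.
Hence $f'_i(u)$ and $f_i(u)$ contain the same letters, for every word $u$.

We claim that $f'_i(c) \sim_k f_i(c)$ for recurrent $c$ and $j \le i \le j+m$.
For $i = j$ this is (\ref{eq:stable}).
For $i > j$, write $g_i(c) = ucv$.
By (\ref{eq:stable}), $f_{i-1}(u)\, f_{i-1}(c)\, f_{i-1}(v) \sim_k f_{i-1}(c)$.
Using in turn the induction hypothesis, Lemma~\ref{lem:absorb}, and (\ref{eq:stable}), we obtain
\[
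f'_i(c) \;\sim_k\; f'_{i-1}(u)\, f_{i-1}(c)\, f'_{i-1}(v) \;\sim_k\; f_{i-1}(c) \;\sim_k\; f_i(c).
\]

Now suppose that $f'_{j+m}(c_{j+m}) \not\sim_k f_{j+m}(c_{j+m})$ for some letter $c_{j+m}$.
Since $\sim_k$ is a congruence, we can successively choose $c_{j+m-1}, \ldots, c_j$ such that $c_{i}$ occurs in $g_{i+1}(c_{i+1})$ and $f'_i(c_i) \not\sim_k f_i(c_i)$.
Two of these $m+1$ letters coincide.
As $E$ is idempotent, that letter is recurrent, which contradicts the claim.
So $f'_{j+m}$ and $f_{j+m}$ agree modulo $\sim_k$ on all letters, and hence on all words.
Applying both to $g_{j+m+1} \cdots g_K \tilde f(c)$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:prescribed}
Given a finite system of size $s$ and sets $U_x \subseteq B^{\le k}$, the existence of a solution $\tau$ with $\Sub_k(\tau(x)) = U_x$ for all $x$ can be decided in nondeterministic time $2^{(s+k)^{O(1)}}$.
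For $k = 2$ it can be decided in polynomial space.
\end{proposition}
\begin{proof}
Build the automaton of Proposition~\ref{prop:equations}, and guess an accepting path $h_1, \ldots, h_\ell$ within the bound of Lemma~\ref{lem:paths}.
For $i = 1, \ldots, \ell$, compute the sets $\Sub_k(h_1 \cdots h_i(c))$ for all $c \in C$ by (\ref{eq:product}).
Finally compare the set obtained for $a_x$ with $U_x$.

For $k=2$, the requirement is a conjunction of polynomially many conditions $u \sub \tau(x)$ or $u \not\sub \tau(x)$ with $|u| \le 2$.
Each is a regular constraint with at most three states, so the first item of Proposition~\ref{prop:equations} applies.
\end{proof}

\section{A Theory of Sequences with Subsequence Properties}\label{sec:seq}

We now define the theory (Section~\ref{sec:def}), determine its complexity (Section~\ref{sec:decision}), and prove that the elementwise successor cannot be added to it (Section~\ref{sec:undec}).

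\subsection{The Theory $\subth$}\label{sec:def}

\subsubsection{Syntax and Semantics}

\paragraph{Syntax.}
There are integer variables and sequence variables.
An integer term $e$ is a linear expression with integer coefficients written in binary.
A \emph{Presburger constraint} $\varphi$ is a Boolean combination of inequalities between integer terms.
Sequence terms and formulas are given by
\begin{align*}
t \;&::=\; \epsilon \mid x \mid e \mid t\,t \mid t\rev \\
F \;&::=\; t \doteq t \;\mid\; \varphi \;\mid\; t \in A \;\mid\; (\forall\, \bar y_1 \sub t_1, \ldots, \bar y_r \sub t_r \scope \varphi) \;\mid\; \neg F \;\mid\; F \wedge F \;\mid\; F \vee F .
\end{align*}
Here $A$ is a \emph{parametric automaton}, as in \cite{JLMR}: a finite automaton whose transitions carry Presburger constraints, called guards, in a bound variable $y$ and the free integer variables.

The quantified atom is a \emph{subsequence property}, or \emph{property} for short.
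Each $\bar y_j$ is a nonempty word of bound integer variables.
These variables are pairwise distinct and do not occur in $t_1, \ldots, t_r$.
Their total number is the \emph{arity} of the property, and $\varphi$ is its \emph{body}.

A formula is in the \emph{order fragment} if all its properties have arity at most two and every inequality that mentions two bound variables $y, y'$ is $y < y'$ or $y' < y$.
Boolean combinations give $y = y'$ and $y \le y'$.
Inequalities with at most one bound variable are unrestricted.

\paragraph{Semantics.}
Sequence variables range over $\Z^*$.
An integer term used as a sequence denotes a sequence of length one.
An automaton may take a transition on an element if the guard holds with that element substituted for $y$.
A property holds if its body is true for all values of the bound variables that make each $\bar y_j$ a subsequence of $t_j$.

\paragraph{Furia's fragment.}
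A regular expression over integer constants and $\Z$ translates into an automaton whose guards are equalities $y = e$ or \emph{true}.
In $\seqth$ a sequence $t$ may also be used as an integer, denoting its first element $\first(t)$, or $0$ if $t$ is empty.
We replace such a use by a fresh integer variable $p$, and conjoin $(t \doteq \epsilon \wedge p = 0) \vee t \doteq pz$ with $z$ fresh.
This embeds quantifier-free satisfiability in $\seqth$ into the order fragment in polynomial time.

\paragraph{Normal form.}
A \emph{normal system} is a conjunction of one Presburger constraint $\alpha$, equations between products of sequence variables and their reversals, constraints $x \in A$ or $x \notin A$, and unnegated properties whose terms $t_j$ are variables.

\begin{lemma}\label{lem:normal}
A nondeterministic polynomial-time algorithm turns a formula $F$ into a normal system, in such a way that the models of $F$ are exactly the restrictions of the solutions of the possible outputs.
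The algorithm preserves the order fragment and introduces no new properties.
\end{lemma}
\begin{proof}
Guess truth values for the atoms that make $F$ true, and keep the resulting conjunction of literals.
All variables introduced below are fresh.
Replace $t \not\doteq t'$ by one of
\[
t \doteq t'pz, \qquad t' \doteq tpz, \qquad t \doteq zpz' \wedge t' \doteq zp'z'' \wedge p \ne p' .
\]
In a negated property, rename the bound variables to free ones and assert $\neg\varphi$; for each $\bar y_j = y_1 \cdots y_\ell$, add an equation $t_j \doteq z_0 y_1 z_1 \cdots y_\ell z_\ell$.
Name each term in a regular constraint or a remaining property by a variable, using an equation.
Replace each integer term $e$ in an equation by a sequence variable, constrained by a two-state automaton with a single transition guarded by $y = e$.
Finally, push reversals down to the variables.
\end{proof}

\subsubsection{Examples}\label{sec:examples}

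\begin{enumerate}
\item \textbf{Sortedness}: $\sorted(x) \triangleq \forall\, yy' \sub x \scope y \le y'$, and similarly with $<$.
\item \textbf{Injectivity}: $\inj(x) \triangleq \forall\, yy' \sub x \scope y \ne y'$.
\item \textbf{Boundedness}: $\forall\, y \sub x \scope y \le p$.
\item \textbf{Disjointness}: $\forall\, y \sub x,\, y' \sub x' \scope y \ne y'$.
\item \textbf{Partitioning}: $\forall\, y \sub x,\, y' \sub x' \scope y < y'$.
\item \textbf{Disjunctive value constraints}: $\forall\, yy' \sub x \scope y \le y' \vee y \ge 2y'$.
\item \textbf{Pattern avoidance}: $\forall\, y_1y_2y_3 \sub x \scope \neg(y_3 < y_1 < y_2)$.
\item \textbf{No three-term progression}: $\forall\, y_1y_2y_3 \sub x \scope y_1 + y_3 \ne 2y_2$.
\end{enumerate}
The first five belong to the order fragment.

\paragraph{Comparison with earlier theories of sequences.}
No formula without properties defines the sorted sequences, or the injective ones, even with existentially quantified auxiliary variables.
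This follows from the collapsing argument of \cite[Lemma 2]{JLMR}.
Such a formula would have a model with $x = 1, 2, \ldots, N$ for every $N$, extending to a solution of one of its finitely many normal systems.
For large $N$, two elements $i<j$ of $x$ satisfy the same guards.
Exchanging $i$ and $j$ in all sequences gives a solution in which $x$ is not sorted.
Replacing $j$ by $i$ gives one in which $x$ is not injective.
Hence the order fragment is strictly more expressive than the existential fragment of $\seqth$, and than equations with parametric automata over linear integer inequalities.

\subsection{Deciding Subsequence Properties}\label{sec:decision}

Consider a normal system $S$ with $n$ sequence variables.
Let $k$ be the maximum of $2$ and the arities of its properties.
Let $d$ be the total number of states of its automata, and put $L = 2 \cdot 4^{d^2}$.

An assignment $\pi$ of the integer variables determines a morphism $\mu_\pi$ from $\Z^*$ to Boolean $d \times d$ matrices: $\mu_\pi(w)[q,q'] = 1$ iff $w$ can lead from state $q$ to state $q'$.
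Given an alphabet $B$ with involution and matrices $M = (M_c)_{c \in B}$, we define a finite system $S[M]$ over $B$.
It has the equations and regular constraints of $S$, except that each automaton now has a $c$-transition from $q$ to $q'$ iff $M_c[q,q'] = 1$.

\subsubsection{$\decp$: A Decision Procedure for $\subth$}

The following nondeterministic procedure accepts exactly the satisfiable formulas.
\begin{enumerate}
\item Compute a normal system $S$ by Lemma~\ref{lem:normal}.

\item Guess an alphabet $B$ with involution, with $|B| \le 2n$, and a set $U_x \subseteq B^{\le k}$ for each sequence variable $x$.

\item For each $c \in B$, guess a word $\Theta(c)$ of at most $L$ fresh integer variables, such that $\Theta(c\rev)$ is the mirror image of $\Theta(c)$.
Variables are repeated only where this condition forces it.
Extend $\Theta$ to a morphism.

\item Guess the truth value of every guard on every fresh variable.
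These values determine a transition matrix $M_c$ for each word $\Theta(c)$.

\item Check by Proposition~\ref{prop:prescribed} that $S[M]$ has a solution $\tau$ with $\Sub_k(\tau(x)) = U_x$ for all $x$.

\item For each property $\forall\, \bar y_1 \sub x_1, \ldots, \bar y_r \sub x_r \scope \varphi$, form all instances of $\varphi$ in which every $\bar y_j$ is replaced by a subsequence of length $|\bar y_j|$ of some $\Theta(u)$ with $u \in U_{x_j}$.
Accept if the conjunction of these instances, of $\alpha$, and of the guard literals guessed in step 4 is satisfiable over $\Z$.
\end{enumerate}

\subsubsection{Correctness and Complexity}

A \emph{witness} for $S$ consists of an alphabet $B$ with involution, with $|B| \le 2n$, an assignment $\pi$, an $\mathsf{R}$-morphism $\theta : B^* \to \Z^*$, and sets $U_x \subseteq B^{\le k}$, subject to three conditions.
\begin{itemize}
\item[(W1)] $\pi$ satisfies $\alpha$.
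\item[(W2)] For $M_c = \mu_\pi(\theta(c))$, the system $S[M]$ has a solution $\tau$ with $\Sub_k(\tau(x)) = U_x$ for all $x$.
\item[(W3)] For each property $\forall\, \bar y_1 \sub x_1, \ldots, \bar y_r \sub x_r \scope \varphi$, the body holds under $\pi$ whenever every $\bar y_j$ is a subsequence of some $\theta(u)$ with $u \in U_{x_j}$.
\end{itemize}
The witness is \emph{short} if $|\theta(c)| \le L$ for all $c$.

\begin{lemma}[Separation]\label{lem:witness}
If $S$ has a witness, then it is satisfiable. If $S$ is satisfiable, then it has a short witness.
\end{lemma}
\begin{proof}
Let $\theta$ be an $\mathsf{R}$-morphism, let $M_c = \mu_\pi(\theta(c))$, and let $\tau$ map the sequence variables to $B^*$.
By the definition of $S[M]$, the map $\theta\tau$ satisfies the regular constraints of $S$ iff $\tau$ satisfies those of $S[M]$.
By (\ref{eq:local}), $\theta\tau$ satisfies the properties iff (W3) holds for $U_x = \Sub_k(\tau(x))$.
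If $\tau$ solves the equations then so does $\theta\tau$, and the converse holds when $\theta$ is injective.
In particular, a witness yields the solution $(\pi, \theta\tau)$.

Conversely, let $(\pi,\sigma)$ be a solution.
Let $X$ consist of the words $\sigma(x)$ and their reversals, and let $Y$ be the basis of the least free submonoid containing $X$.
By Proposition~\ref{prop:defect}, $|Y| \le 2n$.
Reversal maps free submonoids to free submonoids and maps $X$ to itself.
It therefore maps $Y^*$ to itself, and hence also its unique basis $Y$.
Take for $B$ a copy of $Y$, with the involution induced by reversal, and let $\theta$ send each letter to the word it stands for.
Then $\theta$ is an injective $\mathsf{R}$-morphism and $\sigma = \theta\tau$ for some $\tau$.
By the first paragraph we obtain a witness.

It remains to shorten the words $\theta(c)$.
Put $\nu(w) = (\mu_\pi(w), \mu_\pi(w\rev))$; this takes at most $4^{d^2}$ values.
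If $\nu(u) = \nu(uv)$, then $\nu(uz) = \nu(uvz)$ for all $z$.
By repeatedly cutting between two prefixes with the same value, we find for every $w$ a word $\widehat w \sub w$ with $\nu(\widehat w) = \nu(w)$ and $|\widehat w| < 4^{d^2}$.

For each pair of letters $c \ne c\rev$, choose one of them, $c$, and put $\theta'(c) = \widehat{\theta(c)}$ and $\theta'(c\rev) = \theta'(c)\rev$.
If $c = c\rev$, then $\theta(c) = u a u\rev$ with $|a| \le 1$, and we put $\theta'(c) = \widehat u\, a\, \widehat u\rev$.
The $\mathsf{R}$-morphism $\theta'$ has images of length at most $L$.
It gives the same matrices as $\theta$, so (W2) still holds.
Also $\theta'(u) \sub \theta(u)$ for all $u \in B^*$, so (W3) still holds.
\end{proof}

Steps 2--6 of $\decp$ search for a short witness: $\theta$ is obtained by evaluating the variables of $\Theta$ in a solution of the conjunction in step 6.
The procedure is therefore correct by Lemmas~\ref{lem:normal} and~\ref{lem:witness}.

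All guesses have at most exponential size.
The system $S[M]$ has polynomial size, so step 5 takes nondeterministic exponential time.
Step 6 forms, in exponential time, at most $(2nL)^k$ instances of each body, and satisfiability of Presburger constraints is in NP \cite{Pap81}.
Hence $\decp$ runs in nondeterministic exponential time.

\paragraph{The order fragment.}
A short witness is too large to store in polynomial space.
We show that, in the order fragment, it can be generated piece by piece.

Let $\Lambda$ be the set of inequalities in $S$ that mention at most one bound variable, with that variable renamed to $y$.
Under an assignment $\pi$, the \emph{type} of an integer is the set of members of $\Lambda$ that it satisfies.
Each member defines a half-line, the empty set, or $\Z$.
So the integers of one type form an interval, which we call a \emph{cell}, and there are at most $|\Lambda|+1$ cells.
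The \emph{kind} of a pair of integers $(z,z')$ records the cell of $z$, the cell of $z'$, and which of $z<z'$, $z=z'$, $z>z'$ holds.

The matrix $\mu_\pi(w)$ depends only on the sequence of cells of $w$.
The truth of a body depends only on the cell of its argument, or on the kind of its two arguments.
The \emph{trace} of $w$ in a cell is the subsequence of all elements of $w$ in that cell.

\begin{lemma}\label{lem:tidy}
A satisfiable normal system $S$ in the order fragment has a short witness such that:
\begin{itemize}
\item[(a)] the values of $\pi$ and all elements of the words $\theta(c)$ lie in $[-H,H]$, where $H = 2^{|S|^{O(1)}}$;
\item[(b)] every trace of every $\theta(c)$ is constant, strictly increasing, or strictly decreasing.
\end{itemize}
\end{lemma}
\begin{proof}
Start from a short witness, and call an integer \emph{used} if it occurs in some $\theta(c)$.
Let $I_1 < \cdots < I_r$ be the cells that contain used integers, and let $N_j \le 2nL$ be the number of used integers in $I_j$.
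Consider these conditions on an unknown assignment $\pi'$ and integers $l_1, \ldots, l_r$:
\begin{itemize}
\item each member of $\Lambda$ without $y$ has the same truth value under $\pi'$ as under $\pi$;
\item $l_j$ and $l_j + N_j - 1$ have, under $\pi'$, the type that $I_j$ has under $\pi$;
\item $l_j + N_j \le l_{j+1}$ for $j < r$.
\end{itemize}
They form a system of linear inequalities of polynomial size.
It is solved by $\pi' = \pi$, with $l_j$ the least used integer in $I_j$.
So it has an integer solution with polynomially many bits \cite{Pap81}.
Pass to this $\pi'$, and replace the used integers of $I_j$, in increasing order, by $l_j, \ldots, l_j+N_j-1$.
Types and order are preserved, so we obtain a short witness satisfying (a).

For (b), choose one letter $c$ from each set $\{c, c\rev\}$, and modify each trace of $\theta(c)$ in place.
If the trace repeats a value, overwrite all its elements by that value.
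Otherwise sort it increasingly, unless it is strictly decreasing.
Define $\theta(c\rev)$ by reversal.
This is consistent when $c = c\rev$: each trace is then a palindrome, so it ends up constant, and $\theta(c)$ remains a palindrome.

The sequences of cells have not changed, so (W2) holds.
An instance of (W3) concerns one element of some $\theta(c)$, or two elements chosen independently from some $\theta(c)$ and $\theta(c')$ (possibly $c = c'$), or a pair $zz' \sub \theta(c)$.
Instances of the first two sorts were present before, because the set of values of each $\theta(c)$ can only have shrunk.
For the third sort, a pair of the same kind was a subsequence of the old $\theta(c)$.
Indeed, if $z$ and $z'$ lie in different cells, then the cells determine the kind.
If they lie in the same cell, then the one relation among $<$, $=$, $>$ that occurs in the new trace also occurred in the old trace.
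So (W3) holds.
\end{proof}

Here is a nondeterministic polynomial-space test for a witness as in Lemma~\ref{lem:tidy}.
\begin{enumerate}
\item Guess $B$, the sets $U_x \subseteq B^{\le 2}$, and $\pi$ with values in $[-H,H]$.
Check (W1) and compute the cells.
Let $B_0$ contain one letter from each set $\{c,c\rev\}$.

\item For each $c \in B_0$, guess the sequence of cells of $\theta(c)$, of length at most $L$, one symbol at a time.
If $c = c\rev$, generate a palindrome from its center outwards.
Store only its matrix, the matrix of its reversal, its subsequences of length at most two, and the number $n_{c,I}$ of occurrences of each cell $I$.

\item For each $c \in B_0$ and each cell, guess a \emph{mode}: constant, increasing, or decreasing.
The mode must be constant if $c = c\rev$.

\item For $z = -H, \ldots, H$ in turn, guess for which $c \in B_0$ the integer $z$ belongs to the set $V_c$ of values of $\theta(c)$.
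Store only the numbers $|V_c \cap I|$ and, for all $c,c' \in B_0$, the set of kinds of pairs in $V_c \times V_{c'}$.
These sets can be updated, because the integers placed earlier are smaller than $z$ and the counters tell which cells they occupy.

\item Check that $|V_c \cap I|$ equals $\min(1,n_{c,I})$ in constant mode and $n_{c,I}$ in the other modes.

\item Check (W2) by the case $k=2$ of Proposition~\ref{prop:prescribed}, and check (W3).
\end{enumerate}
Guesses that pass step 5 determine a unique $\theta$: fill the positions of each cell $I$ with the values in $V_c \cap I$, according to the mode.
Every $\theta$ as in Lemma~\ref{lem:tidy} arises in this way.
The stored data suffice to check (W3).
Step 4 gives the cells of single elements and the kinds of independently chosen pairs, where $V_{c\rev} = V_c$.
The kinds of the pairs $zz' \sub \theta(c)$ are determined by the stored subsequences of cells and the modes, and those for $c\rev$ are obtained by swapping components.
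All counters have polynomially many bits.
By Savitch's theorem, satisfiability in the order fragment is in PSPACE.

\paragraph{Lower bounds.}
Nonemptiness of an intersection of finite automata is PSPACE-hard \cite{Kozen}, and it is a special case of satisfiability in the order fragment.

For the full theory we reduce from the following NEXPTIME-complete problem \cite[Chapter 20]{Pap94}.
Given tiles $1, \ldots, r$, horizontal and vertical compatibility relations, and $N$ in binary, can the $N \times N$ square be tiled with tile $1$ in the corner?

Add a tile $0$, compatible horizontally with every tile on either side, and vertically only with itself.
It will fill an extra column at the end of the rows.
Put $W = N+1$ and $P = NW$, and number the positions row by row.
A tiling exists iff tiles can be assigned to the positions $0, \ldots, P-1$ so that:
\begin{itemize}
\item position $0$ has tile $1$, and $N$ is the first position with tile $0$;
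\item the tiles at $q$ and $q+1$ are horizontally compatible, and those at $q$ and $q+W$ are vertically compatible, whenever both positions exist.
\end{itemize}
Encode tile $t$ at position $q$ by the integer $tP+q$.
A property of arity one says that every element of $x$ lies in $[0,(r+1)P)$ and respects the first condition.
For tiles $t,t'$ put $\delta = (y'-t'P)-(y-tP)$.
Let $\psi_{t,t'}$ be the conjunction of $\delta > 0$, of $\delta \ne 1$ if $(t,t')$ is horizontally incompatible, and of $\delta \ne W$ if $(t,t')$ is vertically incompatible.
Assert
\[
\forall\, yy' \sub x \scope \bigwedge_{t,t'} \big( 0 \le y - tP < P \,\wedge\, 0 \le y' - t'P < P \;\Rightarrow\; \psi_{t,t'} \big).
\]
The positions encoded along $x$ then increase strictly, so $|x| \le P$.
Finally, use cyclic automata to require $|x| \equiv P$ modulo each of the first $\lceil \log_2 P \rceil + 1$ primes.
The product of these primes exceeds $P$, so $|x| = P$ and $x$ lists every position once.
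This formula has polynomial size, and it is satisfiable iff a tiling exists.

We have proved the main result.

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item Satisfiability of formulas of $\subth$ is NEXPTIME-complete.
The lower bound holds already for one sequence variable and properties of arity at most two.
\item Satisfiability in the order fragment of $\subth$ is PSPACE-complete.
\end{enumerate}
Both classes of formulas are closed under negation, so their validity problems are coNEXPTIME-complete and PSPACE-complete respectively.
\end{theorem}

Lemmas~\ref{lem:normal} and~\ref{lem:witness} use no arithmetic, and $\decp$ uses it only for the satisfiability test in its last step. This gives a first corollary.

\begin{corollary}
Replace $\Z$ by any structure with equality, and Presburger constraints by its quantifier-free formulas.
If the existential theory of the structure is decidable, then satisfiability in the resulting theory of sequences is decidable.
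If the former is in NP, then the latter is in NEXPTIME.
\end{corollary}

Ten of the eleven example properties in \cite[Section 3.1.2]{Furia} can be written in $\subth$.
The remaining one says that the element at each position $i$ is $i+3$, and it too can be handled.
A \emph{run} is a sequence in which every element after the first is the successor of the preceding one.

\begin{corollary}\label{cor:run}
Satisfiability remains decidable if $\subth$ is extended with atoms $\run(t)$, stating that $t$ is a run.
\end{corollary}
\begin{proof}
Replace $\neg\run(t)$ by $t \doteq zpp'z' \wedge p' \ne p+1$.
It then suffices to treat normal systems with additional atoms $\run(x)$.
In the proof of Lemma~\ref{lem:witness}, call a letter $c$ \emph{special} if $\theta(c)$ or its reversal is a run, and do not shorten the images of special letters.
If $\sigma(x)$ is a run, then the letters of $\tau(x)$ are special and pairwise distinct.
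So $|\tau(x)| \le 2n$, and the value of $x$ is unaffected by the shortening.

Modify $\decp$ as follows.
For every atom $\run(x)$, guess the word $\tau(x)$ and impose it on $S[M]$ by a regular constraint.
Guess the special letters and their matrices.
Represent the image of each special letter by two unknown integers, its first and last element, which are exchanged for the reversed letter.

The conditions that $\theta(\tau(x))$ is a run, and that $\bar y \sub \theta(u)$ for a fixed $u$, are definable in Presburger arithmetic.
So is $\mu_\pi(\theta(c)) = M_c$ for a special letter $c$.
Indeed, $\theta(c)$ splits into a bounded number of consecutive pieces on each of which all guards are constant.
The matrix of a piece is a power of one Boolean matrix, and hence an ultimately periodic function of the length of the piece.
Step 6 thus becomes a sentence of Presburger arithmetic, with (W3) expressed by universal quantifiers.
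There are finitely many guesses, and each sentence can be decided.
\end{proof}

\subsection{An Undecidable Extension}\label{sec:undec}

Let $x \oplus b$ be the sequence obtained by adding $b$ to every element of $x$.
Furia asks whether the universal fragment of $\seqth$ stays decidable with the function $x \oplus 1$ \cite[Section 3.3]{Furia}.
We show that it does not.
The proof uses neither subsequence properties nor reversal.

\begin{lemma}\label{lem:double}
Let $b \ge 1$ and $x \ne \epsilon$. Then $xx\,(z \oplus b) = z\,vv$ iff, for some $q \ge 0$,
\[
z = \prod_{0 \le i < q} (xx \oplus ib) \qquad\text{and}\qquad v = x \oplus qb .
\]
\end{lemma}
\begin{proof}
For these $z$ and $v$, both sides equal $\prod_{0 \le i \le q}(xx \oplus ib)$.
Conversely, let $w$ be the common value of the two sides, and let $\ell = |x| = |v|$.
Then $w$ starts with $xx$, and $w(i+2\ell) = z(i) + b = w(i)+b$ for $1 \le i \le |z|$.
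So $w$ is a prefix of the infinite sequence $\omega = xx\,(xx \oplus b)(xx \oplus 2b)\cdots$.

Divide the positions of $\omega$ into blocks of length $\ell$, numbered from $0$.
Then $\omega(i+\ell)$ equals $\omega(i)$ if $i$ lies in an even block, and $\omega(i)+b$ otherwise.
Since $w$ ends in $vv$, the $\ell$ consecutive positions $|z|+1, \ldots, |z|+\ell$ all lie in even blocks.
They must therefore form a single even block.
Hence $|z| = 2q\ell$ for some $q$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:shift}
The universal fragment of $\seqth$ extended with the function $x \oplus 1$ is undecidable.
\end{theorem}
\begin{proof}
We show that existential formulas define multiplication on the natural numbers.
By Lemma~\ref{lem:double} with step $1$, the formula
\[
\mathit{Shift}(x,b,v) \;\triangleq\; \exists z \scope x \not\doteq \epsilon \,\wedge\, xx(z \oplus 1) \doteq zvv \,\wedge\, \first(v) = \first(x)+b
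\]
holds iff $x \ne \epsilon$, $b \ge 0$, and $v = x \oplus b$. Next, let
\begin{multline*}
\mathit{Rep}(x,b,m,z) \;\triangleq\; \exists z',v \scope x \not\doteq \epsilon \,\wedge\, \mathit{Shift}(z,b,z') \\
\wedge\, xxz' \doteq zvv \,\wedge\, \first(v) = \first(x)+m .
\end{multline*}
For $b \ge 1$ and $x \ne \epsilon$, the same lemma shows that this holds iff $m = qb$ for some $q \ge 1$ and $z = \prod_{0 \le i<q}(xx \oplus ib)$.
Now consider the formula
\begin{multline*}
\exists z_1,z_2 \scope a \ge 1 \,\wedge\, \mathit{Rep}(2a+1-m,\,a,\,m,\,z_1) \\
\wedge\, \mathit{Rep}(z_1,\,a+1,\,m,\,z_2) \,\wedge\, z_2 \notin \Z^* 0\, \Z^* ,
\end{multline*}
in which $2a+1-m$ is used as a sequence of length one.
For $a \ge 1$, the two occurrences of $\mathit{Rep}$ can be satisfied iff $m = t\,a(a+1)$ for some $t \ge 1$.
In that case the elements of $z_2$ are exactly the numbers
\[
ia + j(a+1) - m \qquad\text{with } 1 \le i \le t(a+1),\ 1 \le j \le ta .
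\]
If $t \ge 2$, then $i = a+1$ and $j = (t-1)a$ give $0$.
If $t = 1$, the value $0$ would require $a \mid j$, hence $j = a$ and $i = 0$, which is excluded.

So the formula defines the relation $a \ge 1 \wedge m = a^2+a$.
With linear arithmetic this defines squaring, and then multiplication by $2ab = (a+b)^2-a^2-b^2$.
Existential sentences are thus undecidable, by the unsolvability of Hilbert's tenth problem \cite{Mat}, and so are their negations.
\end{proof}

\section{Verifying Sequence-Manipulating Programs}\label{sec:programs}

We return to the two programs discussed in \cite[Section 4]{Furia}.

\paragraph{Mergesort.}
The merge loop repeatedly moves the smaller of the first elements of $l$ and $r$ to the end of an output sequence $o$.
The sortedness assumptions in its verification condition are universal formulas in negative position.
The encoding displayed in \cite{Furia} covers a conjunct that does not need them.

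In $\subth$ we can use the invariant $\sorted(o\,l) \wedge \sorted(o\,r)$.
The whole condition for the branch that takes an element from $r$ is
\begin{multline*}
\sorted(o\,l) \wedge \sorted(o\,r) \wedge l \doteq p\,l' \wedge r \doteq p'r' \wedge p' < p \\
\Rightarrow\; \sorted(o\,p'\,l) \wedge \sorted(o\,p'\,r') .
\end{multline*}
It lies in the order fragment, as do the conditions for the other branch and for entering and leaving the loop.
Adding $\inj(o\,l\,r)$ to the invariant shows, within the same fragment, that merging creates no duplicates.
We do not treat the requirement that the output be a permutation of the input.

\paragraph{Reversal.}
The second loop of the reversal program pops a stack $s$ onto an output $o$.
Its invariant is $s\,o\rev \doteq a$, where $a$ is the original list.
The condition
\[
s\,o\rev \doteq a \,\wedge\, s \doteq s'p \;\Rightarrow\; s'(o\,p)\rev \doteq a
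\]
is in the order fragment, so no separate axioms for reversal are needed.
The same is true of mixed statements such as $\inj(x) \wedge x \doteq x\rev \Rightarrow |x| \le 1$, where the constant length bound is a regular constraint.

\section{Related Work}\label{sec:related}

\paragraph{Theories of sequences.}
Furia \cite{Furia} encodes integers in unary and reduces his fragment to word equations over four letters.
The closest later result is that of Je\.z et al.\ \cite{JLMR}.
They decide equations with parametric automata in EXPSPACE when the element theory is in PSPACE, and in PSPACE for linear real arithmetic.
They also show that register automata in place of parametric automata give undecidability.
We take from their work the form of the regular constraints and the classification of elements by types.
Their reduction identifies all elements of one type, which destroys injectivity and strict sortedness.
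Lemma~\ref{lem:witness} deletes elements instead.

\paragraph{Quantified theories of arrays.}
The array property fragment of Bradley, Manna, and Sipma \cite{BMS} and the logic of Habermehl, Iosif, and Vojnar \cite{HIV} allow universal hypotheses and index arithmetic, but have no concatenation.
Replacing quantifiers by finitely many instances, as in step 6 of $\decp$, is a standard method, used for example in \cite{BMS}.
Wang and Appel \cite{WA} add concatenation to the array property fragment.
They prove that the result is undecidable over linear integer arithmetic, and they decide its tangle-free goals.
Theorem~\ref{th:main} does not subsume these results, since $\subth$ has no index arithmetic.
Some such omission is unavoidable with unrestricted equations: a recent preprint \cite{Length} proves that word equations with length equalities are undecidable.
None of our proofs depends on that result.

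\paragraph{Combinatorics on words.}
The defect theorem and pumping in a finite monoid are classical.
Lemma~\ref{lem:paths} relies on Jecker's Ramsey bound \cite{Jecker}, and it is applied to the description of solution sets developed in \cite{DJP,CDE,DE}.
Diekert and Elder \cite{DE} solve equations twisted by a finite group of permutations of a finite alphabet, whereas Theorem~\ref{th:shift} concerns the infinite group of translations of $\Z$.
The first step of Lemma~\ref{lem:double} is the usual analysis of a twisted conjugacy equation, as in \cite{DE}.
Obtaining multiplication from the least common multiple of $a$ and $a+1$ is an idea of Julia Robinson \cite{Robinson}.

\section{Future Work}\label{sec:future}

Theorem~\ref{th:main} does not determine the exact complexity for properties of a fixed arity greater than two that compare elements only by order.
Corollary~\ref{cor:run} gives no complexity bound, and it would be useful to know which other constraints on adjacent elements can be admitted.
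On the practical side, an implementation could look for witnesses with few and short code words first, passing step 5 of $\decp$ to a string solver and step 6 to an arithmetic solver.

\end{document}
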